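# A SHORT CONVERGENCE PROOF FOR A STEEPEST DESCENT-LIKE METHOD WITH BISHOP–PHELPS DOMINATION CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouza and Tammer introduced a steepest descent-like method for smooth unconstrained vector optimization problems ordered by variable Bishop–Phelps cones. They proved that its accumulation points are stationary under a Daniell cone condition, two Lipschitz conditions and a boundedness condition. We give a short proof of this theorem. It requires only that the objective be continuously differentiable, that the functionals defining the cones vary continuously and have dual norm greater than one, and that the cones at all objective values lie in a common convex cone other than the whole space. An example shows that the last condition cannot be omitted.

**Keywords.** Armijo rule; Bishop–Phelps cone; Stationary point; Variable domination structure.

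## 1. INTRODUCTION

In applications such as medical image registration and portfolio selection, the acceptable trade-offs between several criteria depend on the outcome under consideration. Such preferences are described by the domination structures of Yu [1]; see also [2]. Given $F:\mathbb R^n\to\mathbb R^m$ and a cone-valued map $K:\mathbb R^m\rightrightarrows\mathbb R^m$, one arrives at the problem

$$K-\min F(x). \tag{VVOP}$$

Steepest descent methods for a fixed cone were developed in [3, 4] and extended to variable cones in [5, 6]. Bouza and Tammer [7] designed a method for nondominated solutions in the case where each $K(y)$ is a Bishop–Phelps cone, defined by a functional $l(y)$. Its line search uses the cone at the *trial* point. Their main result [7, Theorem 4.1] states that all accumulation points of the iterates $x^k$ are stationary under the following hypotheses:

1. all cones $K(F(x))$ lie in one Daniell cone;
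2. $l$ is continuous;
3. the normalized generators of the dual cones are Lipschitz in $x$;
4. the Jacobian of $F$ is locally Lipschitz;
5. $\|l(F(x^k))\nabla F(x^k)\|+\|\nabla F(x^k)\|$ is bounded.

The proof in [7] first obtains convergence of the vectors $F(x^k)$ from the Daniell property. It then follows both $x^k$ and $x^{k+1}$ along a subsequence and distinguishes two cases according to the limit of the step sizes, one of which needs an iterated limit. The proof of the related result [6, Theorem 4.3] also uses convergence of $F(x^k)$ and this case distinction.

We replace these steps by two observations. First, a single linear functional is nonnegative on all the cones, so the method decreases one fixed real function. Second, the line search tests the sign of a function that is continuous down to step size zero, so the steps cannot become small near a nonstationary point. No convergence of the vectors $F(x^k)$, case distinction or iterated limit is needed. Hypotheses 3–5 disappear, and the Daniell cone may be any convex cone other than $\mathbb R^m$.

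Both ideas have precedents. Excluding an accumulation point by a locally uniform decrease is the principle behind Polak's algorithm models [8], used here with a rule of Armijo type [9]. Pairing the Armijo inclusion with a dual vector is familiar for a fixed cone; see, e.g., [10, Lemma 4.1]. Our contribution is to show that these two devices suffice when the cone moves with the trial point.

Section 2 fixes the notation, and Section 3 describes the method. Section 4 proves the theorem and then treats the convex case. Section 5 gives two examples concerning the hypotheses.

## 2. PRELIMINARIES

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. Let $\|\cdot\|$ be any norm on $\mathbb R^m$, with dual norm $\|\cdot\|_*$. Throughout, $F$ is continuously differentiable with Jacobian $J(x)\in\mathbb R^{m\times n}$, and

$$K(y)=\{z\in\mathbb R^m:\ \|z\|\le\langle l(y),z\rangle\},$$

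where $l:\mathbb R^m\to\mathbb R^m$ is continuous and $\|l(y)\|_*>1$ for every $y$. This is the standing assumption $\|l\|^*>1$ of [7], which is used there to give every $K(y)$ a nonempty interior. It has to be read pointwise; see Example 5.2.

**Definition 2.1.** A point $x$ is *stationary* for (VVOP) if there is no $d\in\mathbb R^n$ with $J(x)d\in-\operatorname{int}K(F(x))$.

Put

$$g(x,z):=\|z\|+\langle l(F(x)),z\rangle .$$

This function is jointly continuous and sublinear in $z$, and

$$-K(F(x))=\{z: g(x,z)\le0\},\qquad -\operatorname{int}K(F(x))=\{z: g(x,z)<0\}. \tag{2.1}$$

The first equality is the definition of $K$. In the second, "$\supset$" follows from continuity. For "$\subset$", use $\|l(F(x))\|_*>1$ to pick $e$ with $g(x,e)<0$. If $z\in-\operatorname{int}K(F(x))$ and $\varepsilon>0$ is small, then $g(x,z)\le g(x,z-\varepsilon e)+\varepsilon g(x,e)<0$.

The only external result we use is the supporting hyperplane theorem for cones [11, Corollary 11.7.3]: *if $\mathscr K\ne\mathbb R^m$ is a convex cone in $\mathbb R^m$, then there is $w\neq0$ with $\langle w,z\rangle\ge0$ for all $z\in\mathscr K$.*

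## 3. THE STEEPEST DESCENT-LIKE METHOD

Fix $\sigma\in(0,1)$ and numbers $\beta_k\ge\delta>0$. Define

$$q(x,v):=g(x,J(x)v)+\tfrac12|v|^2 .$$

A step $t>0$ is called *acceptable at $(x,v)$* if

$$F(x)+\sigma tJ(x)v-F(x+tv)\in K(F(x+tv)). \tag{3.1}$$

**Algorithm A.**

*Initialization:* Choose $x^0\in\mathbb R^n$.

*Iterative step:* Let $v^k$ minimize $q(x^k,\cdot)$. Let $\gamma_k$ be the first of the numbers $\beta_k,\beta_k/2,\beta_k/4,\dots$ that is acceptable at $(x^k,v^k)$. Set $x^{k+1}:=x^k+\gamma_kv^k$.

For $\beta_k\equiv1$, this is the iteration of [7, Section 3]. General $\beta_k$ give the weighted variant [7, (4.5)], whose direction is $\beta_kv^k$ by homogeneity. We omit the stopping test of [7], which can only truncate the sequence at a stationary point.

**Lemma 3.1.** *If $g(\bar x,J(\bar x)\bar v)<0$, then there is $\tau>0$ such that every $t\in(0,\tau]$ is acceptable at every $(x,v)$ sufficiently close to $(\bar x,\bar v)$.*

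*Proof.* The function

$$\Phi(x,v,t):=g\Big(x+tv,\ \int_0^1J(x+stv)v\,ds-\sigma J(x)v\Big)$$

is continuous on $\mathbb R^n\times\mathbb R^n\times\mathbb R$. For $t>0$, the integral equals $(F(x+tv)-F(x))/t$, so by (2.1) condition (3.1) says that $\Phi(x,v,t)\le0$. Since $\Phi(\bar x,\bar v,0)=(1-\sigma)g(\bar x,J(\bar x)\bar v)<0$, the function $\Phi$ is negative near $(\bar x,\bar v,0)$. □

The minimizer $v^k$ exists because $q(x^k,\cdot)$ is continuous and coercive. From $q(x^k,v^k)\le q(x^k,0)=0$ we get

$$\tfrac12|v^k|^2\le-g(x^k,J(x^k)v^k)\le|J(x^k)^Tl(F(x^k))|\,|v^k|. \tag{3.2}$$

If $v^k=0$, every step is acceptable. Otherwise, (3.2) shows that Lemma 3.1 applies at $(x^k,v^k)$. Hence the algorithm is well defined.

## 4. CONVERGENCE OF THE METHOD

**Theorem 4.1.** *Let $F$ be continuously differentiable, and let $l$ be continuous with $\|l(y)\|_*>1$ for all $y$. Suppose that all cones $K(F(x))$, $x\in\mathbb R^n$, lie in a convex cone $\mathscr K\neq\mathbb R^m$. Then every accumulation point $x^*$ of a sequence generated by Algorithm A is stationary.*

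*Proof.* Choose $w\ne0$ with $\langle w,\cdot\rangle\ge0$ on $\mathscr K$, and put

$$f:=\langle w,F\rangle,\qquad a_k:=\langle w,-J(x^k)v^k\rangle .$$

By (3.2) and (2.1), $-J(x^k)v^k\in K(F(x^k))$, so $a_k\ge0$. Pairing (3.1) with $w$ gives

$$f(x^k)-f(x^{k+1})\ge\sigma\gamma_ka_k\ge0. \tag{4.1}$$

The monotone sequence $f(x^k)$ has a subsequence tending to $f(x^*)$, so it converges. Hence $\gamma_ka_k\to0$.

Suppose that $x^*$ is not stationary. By (2.1), some $d$ satisfies $g(x^*,J(x^*)d)<0$, and after shrinking $d$ we have $q(x^*,d)<0$. By (3.2), the directions $v^k$ are bounded along a subsequence with $x^k\to x^*$. We may therefore pass to a subsequence along which $(x^k,v^k)\to(x^*,v^*)$. Taking limits in $q(x^k,v^k)\le q(x^k,d)$ yields

$$g(x^*,J(x^*)v^*)\le q(x^*,v^*)\le q(x^*,d)<0 .$$

This inequality has two consequences along the subsequence.

- By Lemma 3.1, all steps in $(0,\tau]$ are acceptable at $(x^k,v^k)$ for large $k$. Since the search starts at $\beta_k\ge\delta$ and proceeds by halving, $\gamma_k\ge\min\{\delta,\tau/2\}$.
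- By (2.1), $-J(x^*)v^*$ is an interior point of $K(F(x^*))$. A nonzero linear functional that is nonnegative on a set is positive on its interior, so $a_k\to\langle w,-J(x^*)v^*\rangle>0$.

Together they contradict $\gamma_ka_k\to0$. □

A Daniell cone is a proper convex cone by [7, Definition 4.1], so it differs from $\mathbb R^m$. Thus Theorem 4.1 contains [7, Theorem 4.1].

**Remark 4.1.** The vectors $v^k$ need not be exact minimizers. The proof also works if $q(x^k,v^k)\le\eta\min q(x^k,\cdot)$ for a fixed $\eta\in(0,1]$, which is the notion of approximate direction used in [6]. Indeed, (3.2) still holds, and one replaces $q(\cdot,d)$ by $\eta\,q(\cdot,d)$ when taking limits.

The proof of the main theorem is complete. We add the consequence for convex problems, using exact minimizers $v^k$ and the quasi-Fejér argument of [7]. The function $F$ is *$K$-convex* if, for all $x,x'\in\mathbb R^n$ and $\lambda\in[0,1]$,

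$$\lambda F(x)+(1-\lambda)F(x')-F(x_\lambda)\in K(F(x_\lambda)),\qquad x_\lambda:=\lambda x+(1-\lambda)x'.$$

**Corollary 4.1.** *In addition to the hypotheses of Theorem 4.1, suppose that $F$ is $K$-convex, that $\sum_k|x^{k+1}-x^k|^2<\infty$, and that some $x$ satisfies $F(x^k)-F(x)\in K(F(x^k))$ for all $k$. Then $\{x^k\}$ is bounded, and all its accumulation points are stationary.*

*Proof.* Fix $k$ and put $u:=x-x^k$. Take $x'=x^k$ in the convexity condition, divide by $\lambda$, and let $\lambda\downarrow0$. By (2.1) and continuity,

$$g\big(x^k,\,J(x^k)u-(F(x)-F(x^k))\big)\le0.$$

Since also $g(x^k,F(x)-F(x^k))\le0$, sublinearity gives $g(x^k,J(x^k)u)\le0$. Hence, for $s>0$,

$$0\le q(x^k,v^k+su)-q(x^k,v^k)\le s\langle v^k,u\rangle+\tfrac12s^2|u|^2 ,$$

so $\langle v^k,u\rangle\ge0$. It follows that $|x^{k+1}-x|^2\le|x^k-x|^2+|x^{k+1}-x^k|^2$. Summation gives boundedness, and Theorem 4.1 gives stationarity. □

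The weights in [7, Theorem 4.2] are

$$\beta_k=\frac{\alpha_k}{2|J(x^k)^Tl(F(x^k))|+\|J(x^k)\|},\qquad \alpha_k\ge0,\quad\sum_k\alpha_k^2<\infty.$$

For these, (3.2) gives $|x^{k+1}-x^k|\le\alpha_k$. The corollary therefore yields that theorem under the bound $\beta_k\ge\delta$ of [7, Section 3]. Some lower restriction on the weights is necessary, since $\alpha_k\equiv0$ would leave any starting point fixed.

## 5. ILLUSTRATIVE EXAMPLES

In both examples, $\beta_k\equiv1$ and the norms are Euclidean.

**Example 5.1.** *The common cone cannot be omitted.* Let $n=m=2$ and $F(x)=x$. Since $J$ is the identity, no point is stationary. Put

$$p_j=\big(\cos\tfrac{j\pi}3,\sin\tfrac{j\pi}3\big),\qquad u_j=p_{j+1}-p_j,$$

so that $|u_j|=1$ and $\langle u_j,u_{j+1}\rangle=\frac12$. Choose a smooth, compactly supported $\theta:\mathbb R^2\to\mathbb R$ such that $l:=2(\cos\theta,\sin\theta)$ satisfies $l(p_j)=-2u_j$ at the six points $p_j$.

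The function $q(p_j,v)=|v|-2\langle u_j,v\rangle+\frac12|v|^2$ is minimized at $v=u_j$. The step $t=1$ is acceptable, because

$$g\big(p_{j+1},(1-\sigma)u_j\big)=(1-\sigma)\big(1-2\langle u_{j+1},u_j\rangle\big)=0 .$$

Starting from $p_0$, the method thus cycles through six nonstationary points. The dual cone of $K(y)$ is generated by the two unit vectors at angle $\pi/6$ from $l(y)$, so hypotheses 2–5 of the Introduction all hold.

Here $F(x^k)-F(x^{k+1})$ lies on the boundary of $K(F(x^{k+1}))$. The interior inclusion [7, (4.1)] therefore does not follow from the line search alone. Our inequality (4.1) does not use it.

**Example 5.2.** *The condition $\sup_y\|l(y)\|_*>1$ is not enough.* Let $n=m=1$, $F(x)=x$ and $l(y)=1+y^2/(1+y^2)$. Then $K(y)=[0,\infty)$ for all $y$, and hypotheses 1–5 hold. However, $q(0,v)=|v|+v+\frac12v^2$ is minimized at $v=0$. The method started at the nonstationary point $0$ never moves.

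## 6. CONCLUSIONS

For a continuously differentiable objective and continuously varying Bishop–Phelps cones with $\|l(y)\|_*>1$, the stationarity theorem of [7] follows from one supporting hyperplane and the continuity of the line search test. The Daniell property serves only to place the cones in a common half-space, and the Lipschitz and boundedness hypotheses are unnecessary. Convergence of the whole sequence is not addressed here.
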